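# Sketch-and-Project as a Control Variate: A Cubic Rate for the Leading Components of a Gaussian Process Posterior Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Rathore et al. (2025) proved that $t$ iterations of sketch-and-project estimate a Gaussian process (GP) posterior mean along its top $\ell$ spectral basis functions with squared error $O(\phi/t)$. Here $\phi$ is a smoothed condition number, and the cost is $O(nbt)$ kernel evaluations for $n$ observations and blocksize $2b$. We show that the same budget, up to logarithmic factors, suffices for squared error
$$O\Big(\frac{b(1+\phi)}{n}\cdot\frac{\phi^3}{t^3}\Big),\qquad \max\{1,\phi\}\le t\le n/b.$$
When $\phi=O(1)$, the running time is also preserved up to logarithmic factors. Our algorithm spreads its evaluations over independent tiles of the kernel matrix and uses sketch-and-project to cancel most of the sampling variance. The bound follows from a sharper one that depends only on the noise-free spectrum, and we prove that the sharper bound is optimal up to logarithmic factors among all adaptive algorithms. Under polynomial spectral decay, the time to reach relative error $\epsilon$ falls from $\tilde O((n^2+n\ell^2)/\epsilon)$ to $\tilde O(n\ell^2+n\ell/\sqrt\epsilon)$.

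## 1 Introduction

Computing a GP posterior mean from $n$ observations amounts to solving a dense linear system that is usually ill-conditioned. Its components do not matter equally: predictions near the data are governed by the leading spectral basis functions of the kernel (Lin et al., 2023). This raises the question of how cheaply those components can be computed.

Rathore et al. (2025) gave a condition number-free answer using sketch-and-project (SAP). Their error decays as $1/t$ in the number of iterations. For data drawn from the GP model, their time bound for constant relative error is still at least $n^2$. Subsequent work shows that the last iterate also attains a $1/t$ rate (Dereziński and Dong, 2026b), but does not improve the exponent.

We obtain a faster rate by changing how the kernel evaluations are spent. If different groups of rows use different random columns, their sampling errors are uncorrelated, and most of the total error falls outside the top subspace. SAP then serves two purposes: it supplies a warm start, and it makes each sampled product more accurate.

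This paper contributes the following.

1. We introduce CV-SAP (control-variate sketch-and-project). On the budget of $t$ SAP iterations, it improves the rate from $t^{-1}$ to $t^{-3}$ and gains a further factor of order $b/n$ when $\phi=O(1)$ (Theorem 1 and Corollary 2).
2. Under polynomial spectral decay, we estimate the leading components in time nearly linear in $n$, for fixed $\ell$ and $\epsilon$, however small the likelihood variance is (Corollary 3).
3. We prove a lower bound that matches Theorem 1 up to logarithmic factors (Theorem 4).

## 2 GP Regression and Inference

Consider a zero-mean GP prior with kernel $k$ and reproducing kernel Hilbert space $\mathcal H$. Let $X$ be the $n$ inputs, $y\in\mathbb R^n$ the observations, and $\lambda\ge0$ the likelihood variance. Let $K=k(X,X)\ne0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. We write $A_s=A+sI$ for $A\in\{K,L\}$, where $L$ is defined in Section 4, and $\|x\|_A^2=x^TAx$. We assume $K_\lambda\succ0$. The posterior mean is
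$$m_n=k(\cdot,X)w_\star,\qquad w_\star=K_\lambda^{-1}y .$$

### 2.1 Error along the top spectral basis functions

The spectral basis functions are $u^{(i)}=\lambda_i^{-1/2}k(\cdot,X)v_i$ for $\lambda_i>0$. Let $\mathrm{proj}_\ell$ project onto the first $\ell$ of them, and let $Q_\ell=\sum_{i\le\ell}v_iv_i^T$. The error of an estimate $\hat m=k(\cdot,X)w$ is
$$\mathrm{err}(w):=\|\mathrm{proj}_\ell(\hat m)-\mathrm{proj}_\ell(m_n)\|_{\mathcal H}^2=\|Q_\ell K^{1/2}(w-w_\star)\|^2 .$$
Throughout, $\Lambda:=\lambda_\ell+\lambda$. We work in exact arithmetic and charge unit cost for an entry of $K$.

### 2.2 Limitations of the known guarantee

The smoothed condition number is $\phi(b,p)=\frac1b\sum_{i>b}\frac{\lambda_i+\lambda}{\lambda_p+\lambda}$. The main theorem of Rathore et al. (2025) concerns tail-averaged SAP with determinantal blocks of size $2b$, and states that
$$\mathbb E\,\mathrm{err}\le\min\Big\{\frac{8\phi(b,\ell)}{t},\Big(1-\frac1{2\phi(b,n)}\Big)^{t/2}\Big\}\|y\|^2_{K_\lambda^{-1}}. \tag{1}$$
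The iterations use $O(nbt)$ kernel evaluations, and the total time is $\tilde O(nb^2+t(nb+b^3))$.

The second branch of (1) depends on the smallest eigenvalue. The first avoids this, but decays slowly. Moreover, $\phi(b,\ell)$ counts the noise variance $n-b$ times, and $\|y\|^2_{K_\lambda^{-1}}$ is about $n$ for data from the model, whereas the signal being estimated has squared norm $O(\ell)$.

## 3 Faster Convergence along the Top-$\ell$ Subspace

This section states the results. Section 4 describes the algorithm, and Appendix B contains the proofs.

### 3.1 A cubic rate

**Definition (Noise-free tail ratio).** Let
$$\psi(b,\ell):=\frac1b\sum_{i>b}\frac{\lambda_i}{\Lambda},\qquad\text{so that}\qquad \phi(b,\ell)=\psi(b,\ell)+\frac{n-b}{b}\cdot\frac\lambda\Lambda .$$

**Theorem 1.** *Let $y\in\mathbb R^n$ be arbitrary, $b,\ell\in[n]$, $t\ge1$ and $\delta\in(0,1/2)$. Let $\psi\in(0,1]$ satisfy $\psi(b,\ell)\le\psi$, and put $\nu=\lambda+\psi\Lambda/t$. With probability at least $1-\delta$ over Step I of CV-SAP (Algorithm 3), the algorithm uses*
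$$\tilde O\big(n\min\{bt,n\}\big)\ \text{kernel evaluations and}\ \ \tilde O\big(nb^2+n\min\{bt,n\}\big)\ \text{time},$$
*and its output satisfies*
$$\mathbb E\,\mathrm{err}(w)\le\frac bn\cdot\frac{\psi^2}{t^2}\cdot\frac{\nu}{\Lambda}\,\|y\|^2_{K_\nu^{-1}} . \tag{2}$$
*The expectation is over the remaining steps, and $\tilde O$ hides factors polylogarithmic in $nt/(\psi\delta)$.*

Neither $\phi(b,\ell)$ nor $\phi(b,n)$ appears in (2). The norm of $y$ is also smaller than in (1), and it stays bounded as $\lambda\to0$ even if the model is misspecified. Taking $\ell=n$ bounds the error in all of $\mathcal H$, whenever $\psi(b,n)\le1$.

The next corollary restates the bound in the terms of (1).

**Corollary 2.** *Let $b\le n/2$, $\phi=\phi(b,\ell)$ and $\max\{1,\phi\}\le t\le n/b$. In the probabilistic sense of Theorem 1, $\tilde O(nbt)$ kernel evaluations and $\tilde O(nb^2(1+\phi)^2+nbt)$ time suffice for*
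$$\mathbb E\,\mathrm{err}(w)\le\frac{3b(1+\phi)}{n}\Big(\frac{\phi}{t}\Big)^3\|y\|^2_{K_\lambda^{-1}} .$$

This covers the whole range of interest for the first branch of (1). For $t<\phi$, that branch is weaker than the bound attained by $w=0$. For $t>n/b$, the budget exceeds one pass over $K$. In that case the cost in Theorem 1 grows only polylogarithmically in $1/\epsilon$, where $\epsilon$ is the target accuracy.

The iterates of SAP are sparse, so a careful implementation could fit about $\sqrt{nt/b}$ iterations into $nbt$ evaluations. Even then, (1) gives only a bound of order $\phi\sqrt{b/(nt)}$.

**Corollary 3.** *Suppose that $\lambda_i=\Theta(i^{-\beta})$ for some $\beta>1$, that $\lambda=O(1)$, and that $y\sim\mathcal N(0,K_\lambda)$. Put $\chi=\lambda\lambda_\ell/\Lambda^2\le1/4$. For any $\ell\in[n]$ and $\epsilon\in(0,1)$, CV-SAP achieves $\mathrm{err}(w)\le\epsilon\|\mathrm{proj}_\ell(m_n)\|_{\mathcal H}^2$ with probability at least $0.99$ in time*
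$$\tilde O\Big(n\ell^2+\min\Big\{n\ell\sqrt{\frac{\chi+\ell/n}{\epsilon}},\ n^2\Big\}\Big),$$
*where $\tilde O$ hides factors polylogarithmic in $n/\epsilon$.*

**Remark.** In this setting, the condition number-free time bound of Rathore et al. is $\tilde O((n^2+n\ell^2)/\epsilon)$. When $\lambda\le\ell\lambda_\ell/n$, Corollary 3 reaches accuracy $\epsilon=1/(n\ell)$ in $\tilde O(n\ell^2)$ time, which is the cost of their preprocessing alone.

### 3.2 A matching lower bound

By rescaling $K$ and $\lambda$ together, we may normalize $\lambda_\ell=1$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\ell$ be a multiple of $4$, let $t$ be a positive integer with $101\ell t\le n$, and let $\psi,\lambda\in(0,1]$. There are a vector $y\ne0$ and a distribution over kernel matrices, all satisfying $\lambda_\ell=1$ and $\psi(\ell,\ell)\le\psi$, such that every randomized algorithm that knows $y$ and adaptively reads at most $n\ell t$ entries of $K$ has*
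$$\mathrm{err}(w)\ge c\,\frac\ell n\cdot\frac{\psi^2}{t^2}\cdot\frac{\|y\|^2}{\Lambda}$$
*with probability at least $1/240$.*

Since $\nu\|y\|^2_{K_\nu^{-1}}\le\|y\|^2$, the bound (2) with $b=\ell$ is optimal up to logarithmic factors throughout this range of parameters. Choosing $\lambda=\psi/t$ and using $\|y\|^2\ge\lambda\|y\|^2_{K_\lambda^{-1}}$ gives a lower bound of order $\frac\ell n(\psi/t)^3\|y\|^2_{K_\lambda^{-1}}$. The cubic rate is therefore sharp in terms of $\psi$.

In terms of the larger quantity $\phi$, this shows that Corollary 2 is sharp when $t$ is proportional to $n/b$. We do not know whether that corollary is sharp for smaller $t$.

## 4 CV-SAP: Sketch-and-Project as a Control Variate

### 4.1 The key ingredients: deflation, averaging, and tiling

#### 4.1.1 Deflation

We begin with a Nyström approximation $\hat K=K_{:S}K_{SS}^\dagger K_{S:}$ on $\tilde O(b)$ landmarks $S$. Let $P$ be the orthogonal projection onto its range, and put
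$$R=K-\hat K,\qquad L=R+\kappa P,$$
where $\kappa\ge\|R\|$. The matrix $K-L$ is known explicitly and has low rank, so only products with $L$ need to be estimated. The term $\kappa P$ lets the diagonal of $L$ identify the rows that matter for the top subspace.

#### 4.1.2 Geometrically averaged SAP

For $L\succeq0$ and an integer $h\ge2$, define
$$\tau=\operatorname{tr}L,\qquad\gamma=\tau/h,\qquad\rho=1-1/h,\qquad T=\lceil h\ln(2h)\rceil .$$

> **Algorithm 1: Geometrically averaged SAP, $v\mapsto Gv$**
>
> 1. Draw $i_1,\dots,i_T$ independently, with $\Pr(i)=L_{ii}/\tau$.
> 2. Set $a_0=0$ and $a_s=a_{s-1}+\dfrac{(v-La_{s-1})_{i_s}}{L_{i_si_s}}\,e_{i_s}$ for $s=1,\dots,T$.
> 3. Return $Gv=\sum_{s<T}\omega_sa_s$, where $\omega_s=\dfrac{\rho^s}{h(1-\rho^T)}$.

The weights sum to one. Once the indices are fixed, $G$ is a linear map. It reads $v$ only at those indices, and its output is supported on them.

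#### 4.1.3 Tiled products

To estimate $Lx$, we divide the rows into random groups. Each group replaces $x$ by its own sparse random proxy, which SAP then corrects.

> **Algorithm 2: $\mathrm{Mult}(x)$, an estimate of $Lx$** (for $h\le n$; return $0$ if $x=0$)
>
> 1. Draw a fresh map $G$, and compute $Lx$ exactly at its $T$ indices.
> 2. Let $g=\lceil n/h\rceil$. Give row $i$ a total of $n_i=1+\lfloor nL_{ii}/\tau\rfloor$ tickets, and assign every ticket independently to a uniform group in $[g]$. Let $D_p$ be diagonal, with $(D_p)_{ii}$ the fraction of row $i$'s tickets in group $p$.
> 3. For each group $p$, draw $j_1,\dots,j_h$ independently with $\Pr(j)=x_j^2/\|x\|^2$. Set
> $$\tilde x_p=\frac1h\sum_{q=1}^h\frac{\|x\|^2}{x_{j_q}}e_{j_q},\qquad z_p=\tilde x_p+GL(x-\tilde x_p).$$
> 4. Return $\sum_pD_pLz_p$.

### 4.2 CV-SAP algorithm

The full method repeatedly solves a system with a larger ridge $\mu\approx\Lambda$, using tiled products inside a preconditioned iteration. Below, $C_0$ is a sufficiently large absolute constant.

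> **Algorithm 3: CV-SAP** (inputs $y,\lambda,\ell,b,\psi,t,\delta$)
>
> **Step I: Deflate.** Compute $S$ and $\hat K$ by Lemma 8 below with $r=8b$. Set
> $$\mu=\lambda_\ell(\hat K)+\lambda,\qquad\kappa=\psi\mu/7,\qquad\theta=1-\lambda/\mu,\qquad B=\hat K+\mu I,$$
> $$d=9b+|S|,\qquad N=\lceil C_0\ln(2nt/\psi)\rceil,\qquad h=\big\lceil C_0N^2t\,d\sqrt{d/b}\,\big\rceil .$$
> If $h>n$, set $z=0$, skip Step II, and let $\mathrm{Mult}(x)=Lx$ be the exact product.
>
> **Step II: Warm start.** Compute $a=G(I-P)y$. Find $z'$ supported on $S$ with $Kz'=Py+(\kappa P-\hat K)a$. Set $z=a+z'$ and compute $Kz$.
>
> **Step III: Iterate.** Set $x_0=0$. For $k=1,\dots,N$:
> - Set $y_k=y-\theta^kKz+\theta\mu\,x_{k-1}$ and $x^{(0)}=0$.
> - For $j=1,\dots,N$, set $x^{(j)}=B^{-1}\big(y_k+\kappa Px^{(j-1)}-\mathrm{Mult}(x^{(j-1)})\big)$.
> - Set $x_k=x^{(N)}$.
>
> **Return** $w=\theta^Nz+x_N$.

The vector $z'$ exists because $\hat K$ and $K_{:S}$ have the same range.

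#### 4.2.1 Theory vs. practice

The results here are complexity bounds. We have not optimized the logarithmic factors, which are large, and we report no experiments. Unlike SAP, the algorithm takes $\ell$ as an input. When $\phi>1$, Corollary 2 preserves the kernel budget of (1), but its preprocessing time is larger by a factor $(1+\phi)^2$.

## 5 Conclusion

Using sketch-and-project as a control variate turns the $1/t$ guarantee for the leading components of a GP posterior mean into a cubic one, at the same kernel budget up to logarithmic factors. The resulting bound (2) is optimal up to such factors. Two questions remain: whether Corollary 2 is sharp for very small $\lambda$, and whether tiled products can speed up practical solvers.

## A Related Work

### A.1 GP inference

**Nyström methods.** The preconditioner in Algorithm 3 is standard (Frangella et al., 2023), and its landmarks come from Musco and Musco (2017). A Nyström approximation with $\tilde O(bt)$ columns has spectral error of order $\psi\Lambda/t$. Squaring the resulting perturbation bound gives a term of order $\psi^2/t^2$, without the factor $b/n$ in (2).

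**Principal component regression.** Frostig et al. (2016) and Allen-Zhu and Li (2017) recover leading components through repeated ridge regression. Our outer loop is iterated Tikhonov regularization and follows the same principle. Together with fast ridge solvers such as that of Dereziński and Yang (2024), this principle already gives high accuracy after polylogarithmically many passes over $K$. We claim no novelty for that regime. Our contribution concerns budgets below one pass.

**Lower bounds.** Fernández et al. (2019) used hidden cluster labels to prove kernel query lower bounds for the Euclidean error of the ridge weights. We borrow this device, as well as their padding by isolated points. Their error measure does not benefit from cancellation between rows, so our setting requires the additional anchors and random signs of Appendix B.4.

### A.2 Sketch-and-project

Algorithm 1 averages the coordinate method of Leventhal and Lewis (2010), which is a special case of SAP (Gower and Richtárik, 2015). Lok and Rebrova (2025) combine coordinate descent with Nyström deflation to solve the full system. Neu and Rosasco (2018) relate geometric averaging to ridge regularization.

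The proof of Lemma 5 uses a bias–variance expansion in the style of Bach and Moulines (2013). It also uses a telescoping identity that appears in the last-iterate analysis of Dereziński and Dong (2026b), which improved the $t^{-3/4}$ rate of Dereziński and Dong (2026a) to $1/t$.

### A.3 Sampling and control variates

Entrywise kernel sampling goes back to Achlioptas et al. (2001), and sampled matrix products to Drineas et al. (2006). Weare and Webber (2023) randomly sparsify the iterates of a Richardson method. Sampling only the remainder of an approximation is the idea behind control functionals (Oates et al., 2017) and Hutch++ (Meyer et al., 2021). The elements specific to this paper are the tiled SAP estimator, its variance bound in the $L$-norm, and the resulting upper and lower bounds.

## B Proofs of the Main Results

Section B.1 outlines the argument. Section B.2 analyzes the tiled product for a general positive semidefinite matrix. Section B.3 proves Theorem 1 and its corollaries, and Section B.4 proves Theorem 4.

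### B.1 Overview of the analysis

The matrix $LGL$ approximates $L$ with an error $E$ whose squared Frobenius norm is $O(\tau^2/h)$. Only $E$ contributes to the variance of the tiled product, and drawing $h$ columns divides that variance by $h$. The warm start reduces the squared norm of the vectors being multiplied by another factor $1/h$, apart from a term due to $\lambda$. Since $h\approx bt$, these are the three powers of $t$.

The factor $b/n$ comes from using independent columns in different groups. Rows in the same group still have correlated errors. To control these correlations, we need a bound on $\mathbb E\,EE^T$ in the semidefinite order, which geometric averaging provides.

### B.2 Tiled products for positive semidefinite matrices

In this subsection, $L\ne0$ is any positive semidefinite matrix and $E:=L-LGL$.

**Lemma 5 (Geometrically averaged SAP).**

*(a) For every $v$, $\ \mathbb E\|v-LGv\|^2\le6\gamma\|v\|^2_{L_\gamma^{-1}}$.*

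*(b) The matrix $W=\mathbb E\,EE^T$ satisfies $W\preceq6\gamma^2I$ and $\operatorname{tr}W\le6h\gamma^2$.*

*Proof.* If $L_{ii}=0$, then row $i$ of $L$ vanishes and $i$ is never drawn. This coordinate contributes $v_i^2$ and $6v_i^2$ to the two sides of (a), and nothing to (b), so we may delete it. After these deletions, all quantities are continuous along $L+\varepsilon I$ as $\varepsilon\downarrow0$. We may therefore assume $L\succ0$.

Extend the index sequence indefinitely, and define
$$\Pi_s=\frac{L^{1/2}e_{i_s}e_{i_s}^TL^{1/2}}{L_{i_si_s}},\qquad M_s=(I-\Pi_s)\cdots(I-\Pi_1),\qquad M_0=I .$$
The $\Pi_s$ are independent orthogonal projections with mean $\bar\Pi=L/\tau$. The update rule gives
$$v-La_s=L^{1/2}M_sL^{-1/2}v. \tag{3}$$
Put
$$H=(h^{-1}I+\rho\bar\Pi)^{-1}=\sum_{s\ge0}\rho^s(I-\bar\Pi)^s,\qquad A_s=\mathbb E[M_s^T\bar\Pi M_s].$$
Since $M_s$ and $M_s^T$ have the same distribution, we also have $A_s=\mathbb E[M_s\bar\Pi M_s^T]$. Moreover, $A_s=\mathbb E[M_s^TM_s]-\mathbb E[M_{s+1}^TM_{s+1}]$. Telescoping and applying Jensen's inequality gives, for every $q\ge1$,
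$$\sum_{s<q}A_s=I-\mathbb E[M_q^TM_q]\preceq I-(I-\bar\Pi)^{2q}. \tag{4}$$

*Part (a).* The right side of (4) is at most $2(I-(I-\bar\Pi)^q)=2\sum_{s<q}\bar\Pi(I-\bar\Pi)^s$. Multiplying by $(1-\rho)\rho^{q-1}$ and summing over $q\ge1$ yields $\sum_{s\ge0}\rho^sA_s\preceq2\bar\Pi H$. Let $u=L^{-1/2}v$. By convexity and (3),
$$\mathbb E\|v-LGv\|^2\le\tau\sum_{s<T}\omega_s\,u^TA_su\le\frac{2\gamma}{1-\rho^T}\,u^T\bar\Pi Hu=\frac{2\gamma}{1-\rho^T}\,v^T(\gamma I+\rho L)^{-1}v .$$
The claim follows because $\rho\ge1/2$ and $\rho^T\le1/(2h)\le1/4$.

*Part (b).* Let $Y=\sum_{s\ge0}\rho^sM_s$. Summing the identity $M_{s+1}=(I-\bar\Pi)M_s+(\bar\Pi-\Pi_{s+1})M_s$ with weights $\rho^{s+1}$ gives
$$Y=H\Big(I+\sum_{s\ge0}\rho^{s+1}(\bar\Pi-\Pi_{s+1})M_s\Big).$$
The summands are martingale differences, so the cross terms in $\mathbb E[Y\bar\Pi Y^T]$ vanish. Let $\Pi$ be a copy of $\Pi_1$. Then $\mathbb E[(\bar\Pi-\Pi)A_s(\bar\Pi-\Pi)]\preceq\mathbb E[\Pi A_s\Pi]$, and (4) gives $\sum_sA_s\preceq I$. Hence
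$$\mathbb E[Y\bar\Pi Y^T]\preceq H\Big(\bar\Pi+\mathbb E\Big[\Pi\Big(\sum_sA_s\Big)\Pi\Big]\Big)H\preceq2H\bar\Pi H .$$
For $E_\infty=h^{-1}L^{1/2}YL^{1/2}$, this means $\mathbb E[E_\infty E_\infty^T]\preceq2\gamma^2(\bar\Pi H)^2$. Since $0\preceq\bar\Pi H\preceq I$ and $\operatorname{tr}(\bar\Pi H)\le h\operatorname{tr}\bar\Pi=h$, we obtain
$$\mathbb E[E_\infty E_\infty^T]\preceq2\gamma^2I,\qquad\mathbb E\|E_\infty\|_F^2\le2h\gamma^2 .$$

It remains to account for truncation. By (3), $E=L^{1/2}\bar ML^{1/2}$ with $\bar M=\sum_{s<T}\omega_sM_s$. We can write $Y/h=(1-\rho^T)\bar M+\rho^TM'$, where $\|\bar M\|,\|M'\|\le1$. Thus $\|E-E_\infty\|_F\le2\rho^T\tau\le\gamma$. Both claims now follow from
$$EE^T\preceq2E_\infty E_\infty^T+2(E-E_\infty)(E-E_\infty)^T. \qquad\square$$

**Lemma 6 (Variance of a tiled product).** *For fixed $x$, the error $\xi=\mathrm{Mult}(x)-Lx$ satisfies*
$$\mathbb E\|\xi\|^2\le6\gamma^2\|x\|^2,\qquad\mathbb E\|\xi\|_L^2\le\frac{12\tau}{n}\gamma^2\|x\|^2 .$$

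*Proof.* We have $\sum_pD_p=I$ and $Lz_p-Lx=E(\tilde x_p-x)$, so
$$\xi=\sum_pD_pE(\tilde x_p-x).$$
The vectors $\tilde x_p-x$ are independent of each other, of $G$, and of the tickets. They have mean zero and covariance at most $h^{-1}\|x\|^2I$. Therefore
$$\mathbb E\,\xi\xi^T\preceq\frac{\|x\|^2}{h}\,\Omega,\qquad\Omega:=\mathbb E\sum_pD_pWD_p .$$
For $i\ne j$, independence gives $\sum_p\mathbb E[(D_p)_{ii}(D_p)_{jj}]=1/g$. The binomial variance formula gives $\sum_p\mathbb E[(D_p)_{ii}^2]=1/g+(1-1/g)/n_i$. Hence
$$\Omega=\frac1gW+\Big(1-\frac1g\Big)\operatorname{diag}\Big(\frac{W_{ii}}{n_i}\Big).$$
In particular, $\operatorname{tr}\Omega\le\operatorname{tr}W\le6h\gamma^2$, which proves the first bound. For the second, use $1/g\le h/n$, $L_{ii}/n_i\le\tau/n$, and both estimates in Lemma 5(b):
$$\operatorname{tr}(L\Omega)\le\frac hn\cdot6\gamma^2\tau+\frac\tau n\cdot6h\gamma^2 . \qquad\square$$

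**Lemma 7 (Cost of a tiled product).** *Suppose that $L-K=U\Delta U^T$, where $U$ is a known matrix with at most $h$ columns and $\Delta$ is a known diagonal matrix. If $h\le n$, then $\mathrm{Mult}$ uses $\tilde O(nh)$ kernel evaluations and time.*

*Proof.* An $n_1\times n_2$ submatrix of $L$ can be applied to a vector with $n_1n_2$ kernel evaluations and $O(n_1n_2+(n_1+n_2)h)$ operations. Step 1 therefore costs $O(nT)$. Algorithm 1 costs $O(T^2+Th)$ if we maintain $U^Ta_s$.

For each group, evaluating $L\tilde x_p$ at the indices of $G$ and then applying $G$ costs $O(T^2)$. The vector $z_p$ has at most $T+h$ nonzero entries. There are at most $2n$ tickets, so Step 4 costs $O(nT+gTh)$ in total. Sampling adds $\tilde O(n)$ operations. Finally, $g\le2n/h$ and $T=O(h\log h)$. $\square$

### B.3 Posterior mean inference along the top-$\ell$ subspace

We use one algorithmic result from the literature, the fixed-sample-size version of recursive ridge leverage score sampling.

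**Lemma 8 (Musco and Musco, 2017).** *Given $K\succeq0$, an integer $r\ge1$ and $\delta\in(0,1/2)$, there is an algorithm with the following behavior with probability at least $1-\delta$. It returns a set $S$ of size $O(r\log(2r/\delta))$, uses $\tilde O(nr)$ kernel evaluations and $\tilde O(nr^2)$ time, and*
$$0\preceq K-K_{:S}K_{SS}^\dagger K_{S:}\preceq\Big(\frac1r\sum_{i>r}\lambda_i\Big)I .$$

For $r\ge n$, take $S=[n]$. From now on we fix an outcome of Step I for which Lemma 8 holds with $r=8b$.

Then $\|R\|\le\psi\Lambda/8$, and Weyl's inequality gives
$$\tfrac78\Lambda\le\mu\le\Lambda,\qquad0\le\mu-\lambda\le\lambda_\ell,\qquad0\preceq R\preceq\kappa I,\qquad\kappa\le\mu/7. \tag{5}$$
Since $R\preceq K$, we have $\lambda_i(R)\le\min\{\kappa,\lambda_i\}$. Thus $\operatorname{tr}R\le b\kappa+\psi b\Lambda\le9b\kappa$, and
$$\tau=\operatorname{tr}L\le d\kappa. \tag{6}$$

Define $\mathcal Y(s)=s\|y\|^2_{K_s^{-1}}$. The function $\mathcal Y$ is nondecreasing, and $\mathcal Y(s)/s$ is nonincreasing.

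**Lemma 9 (Warm start).** *Step II satisfies $\mathbb E\|y-Kz\|^2\le30\,\mathcal Y(\gamma)$.*

*Proof.* By construction, $Kz=Py+La$. Hence $y-Kz=v-LGv$ with $v=(I-P)y$.

Let $u=K_\gamma^{-1}y$. Since $(I-P)\hat K=0$,
$$v=Ru-PRu+\gamma(I-P)u .$$
The matrix $L_\gamma$ dominates each of $R$, $\kappa P$ and $\gamma I$. The three terms therefore have $L_\gamma^{-1}$-norms at most $\|u\|_R$, $\ \kappa^{-1/2}\|Ru\|\le\|u\|_R$, and $\sqrt\gamma\|u\|$, respectively. By Cauchy–Schwarz,
$$\|v\|^2_{L_\gamma^{-1}}\le5\big(\|u\|_R^2+\gamma\|u\|^2\big)\le5\|y\|^2_{K_\gamma^{-1}} .$$
Now apply Lemma 5(a). $\square$

The next proposition tracks how the errors of the products pass through Step III. Define
$$Z^2=\mathbb E\|y-Kz\|^2_{K_\mu^{-1}}+\frac{\|\lambda w_\star\|^2}{\mu},\qquad\eta=\frac{\sqrt6\,\gamma}{\mu},\qquad\sigma=\sqrt{\frac dn}\,\frac\gamma\mu .$$
When the products are exact, set $\eta=\sigma=0$ instead.

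**Proposition 10 (Iteration with tiled products).** *If $N\ge2$ and $\eta\le1/(4N)$, then*
$$\big(\mathbb E\,\mathrm{err}(w)\big)^{1/2}\le140\,N^2\,(2^{-N}+\sigma)\,Z .$$

*Proof.* For a random vector $x$, write $[x]=(\mathbb E\|x\|^2)^{1/2}$ and $[x]_K=(\mathbb E\|x\|_K^2)^{1/2}$. Every call to $\mathrm{Mult}$ uses fresh randomness, so Lemma 6 applies conditionally on the past.

*Two bounds for the preconditioner.* By (5), $K\preceq B$, and so $B^{-1}KB^{-1}\preceq\mu^{-1}I$. For any vector $e$, it follows that
$$\|B^{-1}Re\|_K^2\le\frac{\|Re\|^2}{\mu}\le\frac\kappa\mu\|e\|_K^2\le\frac14\|e\|_K^2. \tag{7}$$
For any vector $\xi$, we have $\|B^{-1}\xi\|_{\hat K}^2\le\|P\xi\|^2/(4\mu)$. We also have $\mu B^{-1}\xi=\xi-\hat KB^{-1}\xi$ and $\|\hat KB^{-1}\xi\|\le\|P\xi\|$, which give
$$\|B^{-1}\xi\|_R^2\le\frac{2}{\mu^2}\big(\|\xi\|_R^2+\kappa\|P\xi\|^2\big)=\frac2{\mu^2}\|\xi\|_L^2 .$$
Adding the two estimates and using $\kappa\le\mu/7$,
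$$\|B^{-1}\xi\|_K^2\le\frac{\|\xi\|_L^2}{\mu\kappa}. \tag{8}$$

*The inner loop.* Fix $k$, and put $x_k^\circ=K_\mu^{-1}y_k$ and $e^{(j)}=x^{(j)}-x_k^\circ$. Let $\xi_j$ be the error of the $j$th product. Then
$$e^{(j)}=-B^{-1}Re^{(j-1)}-B^{-1}\xi_j,\qquad e^{(0)}=-x_k^\circ .$$
The first bound of Lemma 6 gives
$$[e^{(j)}]\le\tfrac17[e^{(j-1)}]+\eta[x^{(j-1)}]\le\tfrac13[e^{(j-1)}]+\eta[x_k^\circ].$$
Hence $[e^{(j)}]\le(3^{-j}+\frac32\eta)[x_k^\circ]$. In particular,
$$[x^{(j)}]\le2[x_k^\circ]\ \text{ for all }j,\qquad[x_k]\le(1+1/N)[x_k^\circ]. \tag{9}$$
Combining the second bound of Lemma 6 with (6), (8) and (9),
$$[B^{-1}\xi_j]_K\le\sqrt{12\mu}\,\sigma\,[x^{(j-1)}]\le7\sigma\sqrt\mu\,[x_k^\circ].$$
The first product is exact because $x^{(0)}=0$. The first inequality in (7) therefore gives $[e^{(1)}]_K\le\sqrt\mu\,[x_k^\circ]/7$. Applying (7) at the remaining steps, we find that $\epsilon_k:=x_k-x_k^\circ$ satisfies
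$$[\epsilon_k]_K\le(2^{-N}+14\sigma)\sqrt\mu\,[x_k^\circ]. \tag{10}$$

*The size of the iterates.* Let $J=(\mu-\lambda)K_\mu^{-1}$, so that $\|J\|\le1$. By the definition of $y_k$,
$$x_k^\circ=\theta^kK_\mu^{-1}(y-Kz)+(1-\theta^k)K_\mu^{-1}y+Jx_{k-1}.$$
We have $1-\theta^k\le k\lambda/\mu$ and $\|K_\mu^{-1}y\|\le\|w_\star\|$. Together with (9), these give
$$\sqrt\mu\,[x_k^\circ]\le(1+k)Z+(1+1/N)\sqrt\mu\,[x_{k-1}^\circ],\qquad x_0^\circ:=0 .$$
Unrolling this recursion, for all $k\le N$,
$$\sqrt\mu\,[x_k^\circ]\le3N(N+1)Z\le5N^2Z. \tag{11}$$

*The outer loop.* Let $w_k=\theta^kz+x_k$. Substitution shows that $w_k=K_\mu^{-1}y+Jw_{k-1}+\epsilon_k$. Also $w_\star=K_\mu^{-1}y+Jw_\star$. Therefore
$$w-w_\star=J^N(z-w_\star)+\sum_{k=1}^NJ^{N-k}\epsilon_k. \tag{12}$$
The matrix $J$ commutes with $K$ and $Q_\ell$. By (5), its eigenvalue on $v_i$ for $i\le\ell$ is at most $\min\{1/2,\ \lambda_i/(\lambda_i+\mu)\}$. Use the second of these bounds for one factor of $J$, and the first for all the others. Since $K(z-w_\star)=\lambda w_\star-(y-Kz)$,
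$$\big[Q_\ell K^{1/2}J^N(z-w_\star)\big]\le2^{1-N}\big[K_\mu^{-1/2}K(z-w_\star)\big]\le2^{2-N}Z .$$
By (10) and (11), the sum in (12) contributes at most
$$\sum_{k=1}^N2^{-(N-k)}[\epsilon_k]_K\le10N^2(2^{-N}+14\sigma)Z .$$
Adding the two contributions proves the proposition. $\square$

**Proof of Theorem 1.** First note that $\|\lambda w_\star\|^2\le\lambda\|y\|^2_{K_\lambda^{-1}}\le\mathcal Y(\nu)$.

Suppose that $h\le n$. By (6) and the choice of $h$,
$$\frac\gamma\mu\le\frac{\psi}{7C_0N^2t}\sqrt{\frac bd}.$$
Thus $\eta\le1/(4N)$, $\ \gamma\le\nu$, and
$$\sigma\le\frac{1}{7C_0N^2}\cdot\frac\psi t\sqrt{\frac bn}.$$
Lemma 9 and (5) give $Z^2\le31\,\mathcal Y(\nu)/\mu\le36\,\mathcal Y(\nu)/\Lambda$.

Suppose instead that $h>n$. Then $\sigma=0$ and $z=0$. Since $\nu\ge\psi\mu/t$, we have $\mathcal Y(\mu)\le(t/\psi)\mathcal Y(\nu)$. Hence
$$Z^2\le\frac{\mathcal Y(\mu)+\mathcal Y(\nu)}{\mu}\le\frac{3t}{\psi}\cdot\frac{\mathcal Y(\nu)}{\Lambda}.$$

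In either case, for sufficiently large $C_0$, each of the two terms in Proposition 10 is at most
$$\frac12\cdot\frac\psi t\sqrt{\frac bn\cdot\frac{\mathcal Y(\nu)}{\Lambda}} .$$
This proves (2).

It remains to bound the cost. Step I, including a thin eigendecomposition of $\hat K$, takes $\tilde O(nb)$ evaluations and $\tilde O(nb^2)$ time. Afterwards, $P$, $\hat K$ and $B^{-1}$ can each be applied in $\tilde O(nb)$ time. We have $d=\tilde O(b)$ and $|S|\le h=\tilde O(bt)$.

If $h\le n$, Step II takes $\tilde O(nh)$ evaluations and $\tilde O(nh+nb^2)$ time. Each of the $N^2$ products then costs $\tilde O(nh)$ by Lemma 7. If $h>n$, each product costs $O(n^2)$, and $n=\tilde O(\min\{bt,n\})$. $\square$

#### Time complexity analysis

**Proof of Corollary 2.** The decomposition of $\phi$ in Section 3.1 gives $\psi(b,\ell)\le\phi$ and
$$\frac\lambda\Lambda\le\frac{b\phi}{n-b}\le\frac{2\phi}{t}.$$
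If $\phi\le1$, apply Theorem 1 with $\psi=\phi$.

If $\phi>1$, apply it with parameters $b'=\lceil b\phi\rceil\le n$, $\ \psi=1$ and $t'=t/\phi$. This is valid because $\psi(b',\ell)\le(b/b')\phi\le1$. We also have $b'\le b(1+\phi)$ and $b't'\le2bt$.

In both cases $\nu/\Lambda=\lambda/\Lambda+\phi/t\le3\phi/t$. Finally, $\|y\|_{K_\nu^{-1}}\le\|y\|_{K_\lambda^{-1}}$. $\square$

**Proof of Corollary 3.** Polynomial decay lets us choose $b\le n$ with $b=O(\ell)$ and $\sum_{i>b}\lambda_i\le b\lambda_\ell$. Take $\delta=10^{-3}$ and $\psi=\lambda_\ell/\Lambda$. Then $1/\psi=O(n^\beta)$ and $\nu=\lambda+\lambda_\ell/t$. Averaging over $y$,
$$\mathbb E\,\mathcal Y(\nu)=\nu\sum_i\frac{\lambda_i+\lambda}{\lambda_i+\nu}\le b\nu+\sum_{i>b}(\lambda_i+\lambda)\le n\lambda+2b\lambda_\ell .$$
Step I does not depend on $y$, so Theorem 1 gives
$$\mathbb E\,\mathrm{err}(w)\le\frac{b\psi}{t^2}\Big(\chi+\frac{2b}{n}\Big).$$
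On the other hand, for independent standard Gaussians $g_i$,
$$\|\mathrm{proj}_\ell(m_n)\|_{\mathcal H}^2=\sum_{i\le\ell}\frac{\lambda_i}{\lambda_i+\lambda}\,g_i^2\ge\psi\sum_{i\le\ell}g_i^2 .$$
With probability at least $0.999$, this is at least $c'\psi\ell$ for an absolute constant $c'>0$. Choose $t=1+C\sqrt{(\chi+\ell/n)/\epsilon}$ with a sufficiently large constant $C$. Markov's inequality and a union bound complete the proof. $\square$

### B.4 Proof of the lower bound

The notation introduced here is local to this subsection.

**The hard distribution.** Put
$$h=100t,\qquad M=\frac{h\ell}{2},\qquad p=n-M-\frac\ell2\ge\frac n2,\qquad\alpha^2=\frac{10^3}{\psi},\qquad\zeta=\frac{\ell}{\alpha^2p}.$$
Partition the labels $[M]$ into $\ell/2$ blocks of size $h$, and let $a(c)$ be the block of label $c$. Half of the blocks have *type 1*, with $\alpha_a=\alpha$. The others have *type 2*, with $\alpha_a=2\alpha$.

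Take orthonormal vectors $e_a$, one for each block, and $g_c$, one for each label. Let $K=\Phi\Phi^T$, where the rows $\varphi_i$ of $\Phi$ are as follows.

- There are $M$ *anchors* $\sqrt{\zeta p/M}\,(\alpha_{a(c)}e_{a(c)}+g_c)$, one with each label $c$.
- There are $p$ *probes* $\sqrt\zeta\,s_jg_{c(j)}$. Their labels $c(j)\in[M]$ and signs $s_j\in\{\pm1\}$ are independent and uniform.
- There are $\ell/2$ *padding* unit vectors, orthogonal to each other and to all the $e_a$ and $g_c$.

Let $y$ equal $1$ on the probes and $0$ elsewhere.

**Step 1: The spectrum.** The matrix $\Sigma=\Phi^T\Phi$ has the same nonzero eigenvalues as $K$ and does not depend on the signs. It is block diagonal, with one block for each $a$ and an identity block for the padding. Its diagonal entry at $e_a$ is $A_a=2$ for type 1 and $A_a=8$ for type 2. Its trace on the span of all the $g_c$ is $2\zeta p=2\ell/\alpha^2$.

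That span has codimension $\ell$, so Ky Fan's principle gives $\sum_{i>\ell}\lambda_i\le2\ell/\alpha^2$. The same principle, applied without the padding, shows that at most $\ell/2+2\ell/\alpha^2<\ell$ eigenvalues exceed $1$. At least $\ell$ eigenvalues are at least $1$, one from each block and $\ell/2$ from the padding. Hence, for every outcome,
$$\lambda_\ell=1,\qquad\psi(\ell,\ell)\le\psi .$$

Let $\Lambda_a\ge A_a$ be the top eigenvalue of block $a$. The block has nonnegative entries, so it has a nonnegative unit eigenvector $f_a$ for $\Lambda_a$. All the $f_a$ belong to the top-$\ell$ eigenspace. Since $\Phi^Tw_\star=(\Sigma+\lambda I)^{-1}\Phi^Ty$,
$$\mathrm{err}(w)\ge\sum_a\Big(\sum_i\langle\varphi_i,f_a\rangle\Big(w_i-\frac{y_i}{\Lambda_a+\lambda}\Big)\Big)^2. \tag{13}$$

Call a block *regular* if it contains at most $400p/\ell$ probes. The block of a given probe contains at most $1+2p/\ell\le4p/\ell$ probes in expectation, so it is regular with probability at least $0.99$.

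In a regular block, the trace on the $g_c$ coordinates is at most $402/\alpha^2\le1/2$. Thus $\Lambda_a\le A_a+1/2$. Splitting $f_a$ into its $e_a$ component and the rest gives
$$A_a\le f_a^T\Sigma f_a\le2A_a\langle f_a,e_a\rangle^2+1,$$
so $\langle f_a,e_a\rangle\ge1/2$. For each label $c$ in the block, the eigenvalue equation at $g_c$ then yields
$$\langle f_a,g_c\rangle\ge\frac{A_a}{h\alpha_a\Lambda_a}\langle f_a,e_a\rangle\ge\frac1{5h\alpha}. \tag{14}$$

In a regular block, $1/(\Lambda_a+\lambda)$ is at least $2/7$ for type 1 and at most $1/8$ for type 2. Call probe $j$ *misweighted* if it has type 1 and $w_j\le1/5$, or if it has type 2 and $w_j>1/5$. A misweighted probe in a regular block $a$ satisfies
$$\Big|w_j-\frac1{\Lambda_a+\lambda}\Big|\ge\frac1{14}. \tag{15}$$

**Step 2: Many probes remain hidden.** Call probe $j$ *hidden* if every off-diagonal entry that the algorithm reads in row or column $j$ is zero. Let $D_j$ count its off-diagonal queries involving $j$.

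Consider an auxiliary run with the same coins and the same other points, in which $\varphi_j$ is replaced by a vector of the same length orthogonal to all the others. Let $D_j'$ be the corresponding count. This run is independent of $(c(j),s_j)$. The two runs agree until the algorithm compares $j$ with a point whose label is $c(j)$. Each query rules out at most one label.

If $D_j'\le M/4$, then at least $M/4$ labels of each type are not ruled out in the auxiliary run. One of the two types makes that run's value of $w_j$ misweighted. Hence
$$\Pr(j\text{ is hidden and misweighted})\ge\tfrac14\Pr(D_j'\le M/4).$$
If $D_j'>M/4$, then with probability at least $3/4$ the label $c(j)$ avoids the first $M/4$ comparisons. In that event $D_j>M/4$ as well. Since $\sum_jD_j\le2n\ell t$,
$$\sum_j\Pr(D_j'>M/4)\le\frac43\sum_j\Pr(D_j>M/4)\le\frac{32\,n\ell t}{3M}\le\frac p2 .$$
Let $V$ be the number of probes that are hidden, misweighted, and in a regular block. Then $\mathbb EV\ge p/8-p/100\ge p/10$. As $V\le p$,
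$$\Pr(V\ge p/20)\ge1/20. \tag{16}$$

**Step 3: Hidden signs force an error.** Condition on the coins, all labels, all query answers, and the signs of the probes that are not hidden. This fixes $w$, $V$ and $\Sigma$. Flipping the sign of a hidden probe changes no answer, so the hidden signs remain independent and uniform.

The right side of (13) now has the form
$$F=\Big\|z_0+\sum_{j\text{ hidden}}s_jz_j\Big\|^2$$
for fixed vectors $z_j\in\mathbb R^{\ell/2}$. By (14) and (15), each of the $V$ counted probes has $\|z_j\|^2\ge\zeta/(70h\alpha)^2$. Thus $\mathbb EF\ge V\zeta/(70h\alpha)^2$.

Multiplying $z_0$ by a further independent sign does not change the distribution of $F$. Expanding the square then gives
$$\mathbb EF^2=\Big(\sum_j\|z_j\|^2\Big)^2+4\sum_{i<j}\langle z_i,z_j\rangle^2\le3(\mathbb EF)^2,$$
where the sums include the index $0$. By the Paley–Zygmund inequality, $F\ge\frac12\mathbb EF$ with conditional probability at least $1/12$.

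Together with (16), this shows that with probability at least $1/240$,
$$\mathrm{err}(w)\ge\frac{p\zeta}{40\,(70h\alpha)^2}=c\,\frac{\ell\psi^2}{t^2}$$
for an absolute constant $c>0$. Since $\|y\|^2=p\le n$ and $\Lambda\ge1$, Theorem 4 follows. $\square$
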